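\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{mathtools}
\begin{document}
\title{An Elementary Proof of the RKHS Bound for Set-to-Set Matching with Negative Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Elementary Proof of the RKHS Bound for Set-to-Set Matching}
\institute{}
\maketitle

\begin{abstract}
A model for set-to-set matching is trained by comparing matched pairs of sets with sampled negative pairs.
Kimura bounded the deviation of the resulting empirical loss in terms of the sample size and the proportion of positive pairs.
His proof rests on McDiarmid's inequality, and the standard alternatives also require an estimate of a moment generating function.
This paper proves the bound, with no loss in the constants, by comparing the means of a single loss term on three nested events.
The proof quotes no concentration inequality and uses no martingale or moment generating function.
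\end{abstract}

\section{Introduction}
In set-to-set matching, a model scores how well two collections of items fit together.
Since the data usually contain only matched pairs, training relies on sampled negative pairs~\cite{saito}.
Kimura~\cite{kimura} studied the generalization error of this procedure.
After adapting the margin bound for ranking~\cite{mohri}, he obtained his main result on negative sampling, the RKHS bound~\cite[Theorem~2]{kimura}, which describes how the error depends on the numbers of positive and negative pairs.
The RKHS bound is the subject of this paper.

The empirical loss is a two-sample $U$-statistic, and there are two standard short routes to its tail.
The first, taken in~\cite{kimura} and earlier by Agarwal et al.~\cite{agarwal} for the area under the ROC curve, is McDiarmid's inequality~\cite{mcdiarmid}.
The second is Hoeffding's representation of a $U$-statistic as an average of sums of independent variables~\cite{hoeffding,pitcan}.
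In both, the probabilistic work lies in bounding a moment generating function.

We show that this work can be omitted.
Given that the empirical loss is large, each of its terms is large on average.
However, after a slight enlargement of this event, one chosen term is independent of it.
The mean of a bounded variable can move that much only if the probability of the event changes by a definite factor, and multiplying these factors gives the bound.

The ingredients have precedents.
Removing the variables on which one summand depends is the local approach to Stein's method~\cite{chen}, and Stein couplings are known to yield concentration through exponential or polynomial moments~\cite{barbour,chatterjee}.
Studying one coordinate conditionally on a symmetric rare event is an idea found in Csisz\'ar~\cite{csiszar}.
The closest argument that we know is due to Arratia and Baxendale~\cite{arratia}, who iterate an inequality between tail probabilities obtained from a bounded size-bias coupling.
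Our contribution is the interlacing of events in~\eqref{eq:nested} below, which requires no auxiliary randomness and reaches the constant of~\cite{kimura}.

\section{Preliminaries}
Let $\mathfrak{X}=\mathbb{R}^d$ be the space of item features.
An example is a pair $Z=(\mathcal{X},\mathcal{Y})$ of finite subsets of $\mathfrak{X}$, and a score function is a measurable map $Z\mapsto f(Z)\in\mathbb{R}$.
For an event $A$ of positive probability, $\mathbb{E}[W\mid A]$ denotes the number $\mathbb{E}[W1_A]/\mathbb{P}[A]$.

\subsection{Set-to-set matching with negative sampling}
The sample $S_\alpha$ consists of positive examples $Z^+_1,\dots,Z^+_{m^+}\sim p^+$ and negative examples $Z^-_1,\dots,Z^-_{m^-}\sim p^-$, where $m^+,m^-\geq1$, $m=m^++m^-$ and $\alpha=m^+/m$.
All $m$ examples are independent, as is implicit in the use of McDiarmid's inequality in~\cite{kimura}.
An i.i.d.\ sample with random labels reduces to this case by conditioning on the labels.

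The loss is built from a function $\varphi:\mathbb{R}\to\mathbb{R}$ that is Lipschitz with constant $L>0$.
In~\cite{kimura}, $\varphi$ is also convex and nonnegative, but we need neither property.
\begin{definition}[Expected and empirical matching losses]
For a score function $f$, put
\begin{align}
    R(f) &\coloneqq \mathbb{E}\left[\varphi\bigl(f(Z^+_1)-f(Z^-_1)\bigr)\right], \\
    \hat{R}(f;S_\alpha) &\coloneqq \frac{1}{m^+m^-}\sum_{i=1}^{m^+}\sum_{j=1}^{m^-}\varphi\bigl(f(Z^+_i)-f(Z^-_j)\bigr).
\end{align}
\end{definition}

\section{RKHS bound for set-to-set matching}
Let $K$ be a kernel on examples with $0<\kappa\coloneqq\sup_Z\sqrt{K(Z,Z)}<\infty$.
For $r>0$, let $\mathcal{F}_r$ be the ball $\{\|f\|_K\leq r\}$ of its reproducing kernel Hilbert space (RKHS).
The kernel enters only through the Cauchy--Schwarz inequality
\begin{align}
    |f(Z)| = |\langle f,K(Z,\cdot)\rangle_K| \leq \kappa r \qquad (f\in\mathcal{F}_r). \label{eq:score}
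\end{align}

The following lemma says that a bounded variable cannot change its mean by much unless a proportionate part of the probability is discarded.
\begin{lemma}
\label{lem:discard}
Let $W$ be a random variable with values in an interval of length $b>0$, and let $A\subseteq B$ be events with $\mathbb{P}[A]>0$.
Then
\begin{align}
    \mathbb{P}[A] \leq \exp\left\{-\frac{\bigl|\mathbb{E}[W\mid A]-\mathbb{E}[W\mid B]\bigr|}{b}\right\}\mathbb{P}[B].
\end{align}
\end{lemma}
\begin{proof}
Write $\mathbb{P}[A]=(1-\theta)\,\mathbb{P}[B]$.
If $\theta=0$, the two means agree.
Otherwise,
\[
    \mathbb{E}[W\mid B]=(1-\theta)\,\mathbb{E}[W\mid A]+\theta\,\mathbb{E}[W\mid B\setminus A],
\]
so they differ by at most $\theta b$.
Now use $1-\theta\leq e^{-\theta}$. \qed
\end{proof}

\begin{theorem}[RKHS bound for set-to-set matching]
\label{thm:rkhs}
For every $f\in\mathcal{F}_r$ and $\epsilon>0$,
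\begin{align}
    \mathbb{P}\left[|\hat{R}(f;S_\alpha)-R(f)|\geq\epsilon\right]
    &\leq 2\exp\left\{-\frac{\alpha(1-\alpha)m\epsilon^2}{8L^2\kappa^2r^2}\right\} \label{eq:strong}\\
    &\leq 2\exp\left\{-\frac{\alpha^2(1-\alpha)^2m\epsilon^2}{2L^2\kappa^2r^2}\right\}. \label{eq:kimura}
\end{align}
\end{theorem}
\begin{proof}
The deviation $D=\hat{R}(f;S_\alpha)-R(f)$ is the average of the centered terms $W_{ij}=\varphi(f(Z^+_i)-f(Z^-_j))-R(f)$.
Let $D_0$ be the same average with the two scores $f(Z^+_1)$ and $f(Z^-_1)$ replaced by $0$, the constant $R(f)$ being unchanged.
By~\eqref{eq:score}, $W_{11}$ takes values in an interval of length $b\coloneqq4L\kappa r$.
Also by~\eqref{eq:score}, the replacement moves $W_{ij}$ by at most $L\kappa r(1_{i=1}+1_{j=1})$, so
\[
    |D-D_0|\leq h\coloneqq L\kappa r\left(\frac{1}{m^+}+\frac{1}{m^-}\right)=\frac{L\kappa r}{\alpha(1-\alpha)m}.
\]
Hence the events $A_t=\{D\geq t\}$ and $B_t=\{D_0\geq t-h\}$, $t\in\mathbb{R}$, interlace:
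\begin{align}
    A_t\subseteq B_t\subseteq A_{t-2h}. \label{eq:nested}
\end{align}

Reordering the positive examples or the negative examples changes neither $D$ nor the law of the sample, so all the $W_{ij}$ have the same mean on $A_t$.
The event $B_t$ does not involve $Z^+_1$ or $Z^-_1$, so it is independent of $W_{11}$.
Thus, whenever these events have positive probability,
\[
    \mathbb{E}[W_{11}\mid A_t]=\mathbb{E}[D\mid A_t]\geq t,
    \qquad
    \mathbb{E}[W_{11}\mid B_t]=0.
\]
If $\mathbb{P}[A_t]>0$, Lemma~\ref{lem:discard} applied to the two inclusions in~\eqref{eq:nested} therefore gives
\begin{align}
    \mathbb{P}[A_t]\leq e^{-t/b}\,\mathbb{P}[B_t]\leq e^{-t/b}\,e^{-(t-2h)/b}\,\mathbb{P}[A_{t-2h}]. \label{eq:step}
\end{align}

It follows that $\mathbb{P}[A_t]\leq e^{-t^2/(2bh)}$ for all $t>0$.
Indeed, we may assume $\mathbb{P}[A_t]>0$.
For $t\leq2h$, the first inequality in~\eqref{eq:step} suffices.
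For $t>2h$, use~\eqref{eq:step} and induction in steps of $2h$, noting that
\[
    \frac{t}{b}+\frac{t-2h}{b}+\frac{(t-2h)^2}{2bh}=\frac{t^2}{2bh}.
\]
Replacing $\varphi$ by $-\varphi$ gives the same bound for $\mathbb{P}[D\leq-t]$.
Adding the two bounds at $t=\epsilon$ proves~\eqref{eq:strong}, and $4\alpha(1-\alpha)\leq1$ gives~\eqref{eq:kimura}. \qed
\end{proof}

\begin{remark}
Inequality~\eqref{eq:kimura} is Theorem~2 of~\cite{kimura}.
The minus sign in the exponent is missing there, which makes the printed inequality trivial.
We have proved the intended statement, as given in Remark~2 of that paper: for each $f\in\mathcal{F}_r$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align}
    |\hat{R}(f;S_\alpha)-R(f)|\leq\frac{L\kappa r}{\alpha(1-\alpha)}\sqrt{\frac{2\log(2/\delta)}{m}}.
\end{align}
\end{remark}

\begin{remark}
Both standard routes begin, as we do, with~\eqref{eq:score} and a Lipschitz estimate.
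Written out in full, McDiarmid's route then constructs the Doob martingale, bounds the conditional ranges of its increments, and applies Hoeffding's lemma on moment generating functions to each increment.
Hoeffding's route averages over matchings between the two samples, applies Jensen's inequality, factorizes the moment generating function, and uses the same lemma.
Both must also prove that lemma and optimize an exponential Markov inequality.
Here these steps are replaced by~\eqref{eq:step} and its iteration, and the only analytic estimate is $1-\theta\leq e^{-\theta}$.
\end{remark}

\begin{remark}
Although~\eqref{eq:strong} is strictly stronger than~\eqref{eq:kimura} for $\alpha\neq1/2$, we claim only the proof as new.
The calculation of~\cite{agarwal}, applied to this loss, gives an exponent four times that of~\eqref{eq:strong}.
\end{remark}

\section{Conclusion and Discussion}
We have derived the RKHS bound for set-to-set matching from the fact that one loss term has a large mean on a tail event and mean zero, after centering, on a slightly larger event.
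Two directions are not addressed here.
\begin{itemize}
    \item Uniform bounds. As in~\cite{kimura}, Theorem~\ref{thm:rkhs} concerns a score function fixed in advance. The margin bound of that paper is a separate, uniform statement, and we do not give a new proof of it.
    \item Dependent negative examples. Negative pairs recombined from the observed positive pairs fall outside the independent model. Lemma~\ref{lem:discard} needs no independence, so it may be useful for such sampling schemes as well.
\end{itemize}

\end{document}
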